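# Tolerance of Emergency Frequency Control to Susceptance Errors: A Superexponential Gap Between the Semi-Distributed and Fully-Distributed Laws on Random Linearized Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—The emergency frequency control (EFC) of Liu, Shen and Wang for multi-infeed hybrid AC-DC (MIDC) systems has a semi-distributed law and a fully-distributed backup. Both use stored line susceptances. This paper asks how accurate these values must be under the DC power flow. If the generators can steer the limited lines, the semi-distributed law is proven to converge globally within an error margin that depends on terminal data and not on the number of buses. The fully-distributed law behaves very differently. Consider any bounded-degree topology with $n$ buses, no line limits, fixed uniform gains and a fixed number of actuators spread over $\ell\ge c_0\log n$ hops. Let the device data and line reactances be random with bounded densities, the reactances being i.i.d., of finite mean and possibly arbitrarily small. For every $\nu$, with probability tending to one, a relative error of at most $e^{-\nu\ell}$ in one line produces a slowly growing oscillation. On the same grids the semi-distributed law tolerates errors of size $\ell^{-O(1)}$ in all lines. The cause is Anderson localization of the controller's own modes. In the absence of line limits, one local damping term removes the fragility.

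**Index Terms**—Hybrid AC-DC system, emergency frequency control, model error, Kron reduction, Anderson localization.

## I. Introduction

### A. Motivation

In an MIDC system, HVDC links can help the generators cover a large power imbalance. Liu, Shen and Wang [1] designed an EFC strategy for this purpose that restores the frequency and enforces steady-state line limits. In its fully-distributed law, every bus integrates a price and a virtual phase angle. In its semi-distributed law, only the HVDC buses integrate them, and a control center solves for the rest.

Sensitivity-based strategies are set aside in [1] because network parameters are uncertain after a fault. Yet both laws reconstruct the power injections by multiplying measured phase angles by susceptances, and the analysis in [1] treats these as exact. Two questions follow.

*1) Tolerance.* How large may the errors be, and does the tolerance shrink as the grid grows?

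*2) Role of the control center.* With an exact model, the two laws solve the same optimization problem and obey the same energy argument. Are they also comparably robust?

### B. Literature Review

The related work falls into three categories. The first is primal-dual frequency control. Virtual phase angles are used to enforce line limits in [2], [3], and [2] also treats errors in the damping coefficients. The susceptances are assumed known in [1]–[3]. Undamped oscillations of exact saddle-point dynamics are characterized in [4]. These oscillations do not grow.

The second category is control with an inexact network model. The closest work is [5], which certifies feedback optimization of a static plant by linear matrix inequalities, one instance at a time. Its use of strong monotonicity to obtain an equilibrium is borrowed below. A misestimated susceptance in inverter control is analyzed in [6]. Neither work covers the laws of [1] or relates the tolerance to the grid size.

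The third category is localization. The fractional moment method [7] and spectral averaging [8] are standard tools for random operators, and both are used here. Localization of physical disturbances in grids is studied in [9]. The destabilization of lightly damped modes resembles spillover in flexible structures [10]. To our knowledge, localization has not previously been linked to the stability margin of a distributed optimization-based controller.

### C. Contribution

All results concern the DC power flow model of [1], with the dead zone ignored as in the analysis there.

- The semi-distributed law converges globally, line limits included, within a margin independent of the number of buses. The hypotheses are bounds on terminal data and a steering condition (Theorem 1). Among the unlimited lines with an adequate bypass, all but a bounded number may even trip singly without the controller being told (Corollary 1).
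- On random bounded-degree grids with uniform gains and no line limits (Assumption 2), the margin of the fully-distributed law is superexponentially small in the hop distance $\ell$ between actuators. That of the semi-distributed law is at least an inverse power of $\ell$ (Theorem 2).
- Without line limits, a known consensus damping term gives the fully-distributed law a size-independent margin (Theorem 3).

### D. Organization

Sections II and III give the plant and the two laws with inexact susceptances. Section IV proves the results. Section V works out an eight-bus example, and Section VI concludes.

## II. State Model of MIDC System

The AC system is a simple connected graph with $n$ buses. Its generator, HVDC and passive buses form the disjoint sets $\mathcal N_G\neq\varnothing$, $\mathcal N_D\ne\varnothing$ and $\mathcal N_P$. The *actuated* buses are $A=\mathcal N_G\cup\mathcal N_D$, and $k=|A|$. Line $e$ has incidence vector $c_e$ and susceptance $B_e>0$, and $L=\sum_eB_ec_ec_e^T$. Subscripts $G,D,A$ denote restrictions, and $|\cdot|$ is the Euclidean norm.

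With the control orders of [1] inserted, the plant is

$$
\dot\theta=\omega,\qquad d+L\theta=P^{in}+p,\qquad
\alpha_i(T_i\dot p_i+p_i)=-\omega_i-\lambda_i\quad(i\in A).\tag{1}
$$

Here $d_i=M_i\dot\omega_i+D_i\omega_i$ at generators and $d_i=0$ elsewhere. The constant $P^{in}$ includes the scheduled powers and the fault. The regulation $p$ is supported on $A$, and $\lambda$ is the price set by the controller. The cost coefficients of both device types are written $\alpha_i$. The positive numbers $w_i=1/\alpha_i$, $T_i$, $M_i$, $D_i$ are the *device data*. Without subscripts they denote diagonal matrices.

Eliminating the non-generator angles gives $\omega_A=\bar H\omega_G+\bar X\dot p$. The entries of $\bar H$ lie in $[0,1]$, and $\bar X\succeq0$ is the reactance matrix with the generators grounded. Hence

$$
(\alpha T+\bar X)\dot p+\alpha p+\bar H\omega_G=-\lambda_A,\tag{2}
$$

and (1) is an ordinary differential equation in $(p,\omega_G,\theta_G)$.

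## III. Emergency Frequency Control with Inexact Susceptances

### A. Fully-Distributed Control Law

The controller stores susceptances $\hat B_e>0$, with Laplacian $\hat L$. The lines in a set $\mathcal E_c$ have limits $\underline P_e<\overline P_e$. Let $\Gamma$ have columns $\hat B_ec_e$ for $e\in\mathcal E_c$, and put $\gamma=\gamma^+-\gamma^-$. Define

$$
\hat p=d+\hat L\theta,\qquad r=\hat p-\hat L\varphi,\qquad q=\hat L\lambda-\Gamma\gamma,\qquad \hat P=\Gamma^T\varphi .
$$

The vector $\hat p$ is the controller's estimate of the injections. The fully-distributed law of [1] is

$$
\dot\lambda_i=K_i^\lambda r_i,\qquad \dot\varphi_i=K_i^\varphi q_i\qquad\text{at every bus},\tag{3}
$$

$$
\dot\gamma_e^+=K_e^+[\hat P_e-\overline P_e]^+_{\gamma_e^+},\qquad
\dot\gamma_e^-=K_e^-[\underline P_e-\hat P_e]^+_{\gamma_e^-}.\tag{4}
$$

All gains are positive and $\gamma^\pm(0)\ge0$. The projection $[b]^+_z$ equals $b$ if $z>0$ or $b>0$, and zero otherwise. As in [1], $\hat p$ is computed from measured angles. Metering all flows instead would make $\hat p$ exact, but (4) would then constrain only the flows predicted by the model.

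### B. Semi-Distributed Control Law

This law keeps (4), keeps (3) on $\mathcal N_D$, and imposes $r_i=q_i=0$ on $S=\mathcal N_G\cup\mathcal N_P$. Let $\hat H$ be the $\hat L$-harmonic extension from $\mathcal N_D$, and let $\hat G$ be $\hat L_{SS}^{-1}$ padded with zeros. Put

$$
y=(\lambda_D,\gamma),\qquad \Lambda=[\hat H,\ \hat G\Gamma],\qquad \hat L_D=\hat H^T\hat L\hat H,\qquad J=[\hat L_D,\ -\hat H^T\Gamma].
$$

The center's equations give $\varphi=\hat H\varphi_D+\hat G\hat p$ and

$$
\lambda=\Lambda y,\qquad (r_D,\hat P)=\Lambda^T\hat p-J^T\varphi_D,\qquad q_D=Jy .\tag{5}
$$

Note that $J^T\mathbf 1=0$. Under either law, the closed loop is an affine vector field projected onto a polyhedron. It therefore has unique absolutely continuous solutions for all $t\ge0$ [11].

### C. Measures of Model Error

The *linewise error* is at most $\eta$ if $e^{-\eta}\le\hat B_e/B_e\le e^\eta$ for all lines.

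Let $W$ consist of $A$ and the endpoints of the limited lines. Let $L_W,\hat L_W$ be the Kron reductions onto $W$ [12]. The *terminal error* is at most $\eta$ if

$$
e^{-\eta}L_W\preceq\hat L_W\preceq e^\eta L_W .\tag{6}
$$

Since $x^TL_Wx$ is the least $L$-energy of an extension of $x$, a linewise bound implies (6). Condition (6) also allows the two networks to have different lines.

## IV. Properties Analysis

### A. Tolerance of the Semi-Distributed Law

**Assumption 1:** For some $a\ge2$:

1. $k+|\mathcal E_c|\le a$, the device data lie in $[1/a,a]$, and all gains are at most $a$.
2. $\hat L_{ii}\le a$ on $\mathcal N_D$ and $\hat B_e\le a$ on $\mathcal E_c$. In the model, the effective reactance between any two actuated buses is at most $a$.
3. $|y|\le a|(\Lambda y)_A|$ for all $y$.

Item 3 quantifies the generators' ability to steer the limited lines independently while the HVDC bus angles are held fixed. It is automatic if $\mathcal E_c=\varnothing$. No item involves $n$.

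**Theorem 1:** There is an absolute constant $N$ with the following property. If Assumption 1 holds and the terminal error satisfies $\eta\le a^{-N}$, then under the semi-distributed law:

1. There is an equilibrium with $\omega^*=0$ and $\underline P_e\le\hat B_ec_e^T\theta^*\le\overline P_e$ on $\mathcal E_c$. If $\gamma^*=0$, then $p^*$ is the exact least-cost dispatch.
2. Up to common shifts of $\theta$ and of $\varphi$, this equilibrium is stable and attracts every trajectory.

*Proof.* Write $f\lesssim g$ if $f\le a^{N'}g$ for an absolute $N'$. Assume $\eta\le1$.

*Step 1: the mismatch term.* The entries of $\hat H$ are hitting probabilities, and those of $\hat G\Gamma$ are line flows under a unit injection. So all entries of $\Lambda$ lie in $[-1,1]$. The $\hat L$-energy of a column is at most the corresponding $\hat L_{ii}$ or $\hat B_e$. In particular $|\lambda_A|\lesssim|y|$ and $\|J\|\lesssim1$. Kron reduction preserves effective reactances, so (6) gives $\|\bar X\|\lesssim1$.

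Let the symbols now denote differences between two solutions. Then $L\theta=p-d$ is supported on $A$, and

$$
\Lambda^T\hat p=\Lambda^Tp+\xi,\qquad \xi=\Lambda^T(\hat L-L)\theta .
$$

Both $\hat L\Lambda$ and $L\theta$ vanish outside $W$, so $\xi=\Lambda_W^T(\hat L_W-L_W)\theta_W$. By (6), Assumption 1 and the Cauchy–Schwarz inequality,

$$
|\xi|^2\lesssim\eta^2\,\theta^TL\theta,\qquad
|\theta_i-\theta_j|^2\lesssim\theta^TL\theta\lesssim|L\theta|^2\quad(i,j\in A).\tag{7}
$$

*Step 2: the equilibrium.* For constant $y$ the plant has a unique synchronous steady state, with frequency $\omega_0$. This defines an affine map $\hat p(y)$. The difference of two such states satisfies

$$
-y^T\Lambda^Tp=\sum_i\alpha_ip_i^2+\omega_0^2\sum_iD_i=:E .
$$

Item 3 gives $|y|^2\lesssim E$, and (7) gives $|\xi|^2\lesssim\eta^2E$. Thus $-\Lambda^T\hat p(y)$ is strongly monotone when $N$ is large.

Let $\chi(y)=\sum_e\max(\overline P_e\gamma_e,\underline P_e\gamma_e)$ on $\ker J$, and $\chi=+\infty$ elsewhere. A maximal, strongly monotone operator has a unique zero [13], so $\Lambda^T\hat p(y^*)\in\partial\chi(y^*)$ for some $y^*$. This says that $Jy^*=0$ and that, for some $\varphi_D^*$,

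$$
\Lambda^T\hat p(y^*)-J^T\varphi_D^*=(0,\hat P^*).
$$

Here $\hat P_e^*$ lies within its limits. It equals the upper limit if $\gamma_e^*>0$ and the lower limit if $\gamma_e^*<0$. Taking $\gamma^{\pm*}$ to be the positive and negative parts of $\gamma^*$ gives an equilibrium.

Summing $r=0$ gives $\omega_0=0$. Then $\hat L(\theta^*-\varphi^*)=0$, so $\hat P^*=\Gamma^T\theta^*$. If $\gamma^*=0$, then $q=0$ makes $\lambda^*$ constant, so the marginal costs $\alpha_ip_i^*$ agree. This proves part 1.

*Step 3: four integral estimates.* Let the symbols denote deviations from this equilibrium, and set

$$
2V=p^T\alpha Tp+\omega_G^TM\omega_G+\theta^TL\theta+\sum_{i\in\mathcal N_D}\Big(\frac{\lambda_i^2}{K_i^\lambda}+\frac{\varphi_i^2}{K_i^\varphi}\Big)+\sum_{e,\pm}\frac{(\gamma_e^\pm)^2}{K_e^\pm}.
$$

Let $m=\sum_e[\gamma_e^+(\overline P_e-\hat P_e^*)+\gamma_e^-(\hat P_e^*-\underline P_e)]$. A multiplier with a nonzero coefficient here vanishes at the equilibrium, so $m\ge0$. Write $\|\cdot\|$ for the $L^2(0,t)$ norm, and put

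$$
Q=V(t)+\|p\|^2+\|\omega_G\|^2,\qquad Q_0=V(0)+m(0).
$$

First, the projection satisfies $(z-z^*)[b]_z^+\le(z-z^*)b$ for $z,z^*\ge0$. With (1) and (5), this gives $\dot V\le-p^T\alpha p-\omega_G^TD\omega_G+y^T\xi$. Hence

$$
Q\lesssim\|y\|\,\|\xi\|+Q_0.\tag{8}
$$

Second, fix a generator $g$ and let $\tilde\theta=\theta-\theta_g\mathbf 1$. Then

$$
\theta^TL\theta=\tilde\theta^Tp-\tilde\theta_G^TD\omega_G-\tfrac{d}{dt}(\tilde\theta_G^TM\omega_G)+(\omega_G-\omega_g\mathbf 1)^TM\omega_G .
$$

Integration, (7) and Young's inequality yield

$$
\int_0^t\theta^TL\theta\lesssim Q+Q_0,\qquad \|\xi\|^2\lesssim\eta^2(Q+Q_0).\tag{9}
$$

Third, $\dot z=K[b]^+_z$ implies $\dot z^2/K=\dot zb$. Summing this over the multipliers, and likewise over $\lambda_D$, gives

$$
|\dot y|^2\lesssim\dot y^T(\Lambda^Tp+\xi-J^T\varphi_D)-\dot m .
$$

Moreover $-\dot y^TJ^T\varphi_D=-\frac d{dt}(y^TJ^T\varphi_D)+y^TJ^TK^\varphi Jy$, and $|y^TJ^T\varphi_D|\lesssim V$. Integrating and using $m(t)\ge0$, (9) and Young's inequality, we get

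$$
\|\dot y\|^2\lesssim\|y\|^2+Q+Q_0.\tag{10}
$$

Fourth, multiply (2) by $\lambda_A^T$ and integrate the $\dot p$ term by parts. By item 3,

$$
\|y\|^2\lesssim\|\lambda_A\|^2\lesssim(\|\dot y\|+\|y\|)\sqrt Q+Q+Q_0 .
$$

With (10), this yields

$$
\|y\|^2\lesssim Q+Q_0.\tag{11}
$$

*Step 4: convergence.* Inserting (9) and (11) into (8) gives $Q\lesssim\eta Q+Q_0$. For large $N$ it follows that $Q\lesssim Q_0$ for all $t$, which proves stability.

The state is bounded modulo the angle shift, so its affine functions are Lipschitz in time. The functions $p,\omega_G,y,L\theta,\dot\lambda_D$ are square integrable, and so tend to zero by Barbalat's lemma. By (5), $\hat L_D\varphi_D\to0$, and the virtual flows converge. On each limited line at least one limit is slack at the equilibrium, so its multiplier eventually stays at zero. The other multiplier converges because $\gamma$ does. ∎

The quantity $\hat B_ec_e^T\theta^*$ is the true flow whenever line $e$ itself is modeled correctly. Errors elsewhere therefore cause no steady-state violation of its limit. Theorem 1 also covers changes of topology.

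**Corollary 1:** Let Assumption 1 hold, and let $R_e=c_e^T\hat L^+c_e$. Suppose the model is exact except that one line $e\notin\mathcal E_c$ with $\hat B_eR_e\le1-1/a$ has tripped. The conclusions of Theorem 1 hold for all but at most $2a^{N+2}$ such lines.

*Proof.* Give the zero-sum vectors $j$ supported on $W$ the squared norm $j^T\hat L^+j$. Let $t_e$ be the maximum of $\hat B_e(c_e^T\hat L^+j)^2$ on the unit sphere. Expanding in an orthonormal basis gives $\sum_et_e=|W|-1\le2a$. By the Sherman–Morrison formula,

$$
j^T\hat L^+j\le j^TL^+j\le(1+at_e)\,j^T\hat L^+j .
$$

So (6) holds with $\eta=at_e$, and at most $2a^{N+2}$ lines have $at_e>a^{-N}$. ∎

### B. Fragility of the Fully-Distributed Law

The two laws are now compared on large grids of arbitrary bounded-degree topology.

**Assumption 2:** A sequence of systems with $n\to\infty$ satisfies the following.

1. The degrees are at most $\Delta$, the numbers of generator and HVDC buses are fixed, and $\mathcal E_c=\varnothing$.
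2. The largest hop distance $\ell$ between two actuated buses is at least $c_0\log n$, with $c_0>0$ fixed.
3. The model reactances $x_e=1/\hat B_e$ are i.i.d. Their fixed law has a density bounded by $\rho$ and a finite mean, and $\Pr(x_e<t)>0$ for every $t>0$.
4. The device data are independent of the reactances. They have a fixed bounded joint density on a compact box of positive values.
5. The gains $K^\lambda,K^\varphi$ are fixed and the same at all buses.

Exponential, lognormal and uniform-on-$(0,1)$ reactances satisfy item 3. A loop is called *unstable* if it has an exponentially growing mode that appears in a physical line flow.

**Theorem 2:** Under Assumption 2, for every $\nu>0$, the following hold with probability tending to one.

1. The semi-distributed law satisfies the conclusions of Theorem 1 for every plant with linewise error at most $\ell^{-2N}$.
2. There are a line $e$ and a number $\delta$ with $|\delta|\le e^{-\nu\ell}$ such that the fully-distributed loop is unstable when $\hat B_e=(1+\delta)B_e$ and all other susceptances are exact.

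Part 2 rests on an imbalance between two effects. Each nonconstant eigenvector $u$ of $\hat L$ is a lossless oscillator of (3). The plant damps it at order $|u_A|^2$, whereas a model error drives it at order $\delta|u_A|$. The next lemma makes this precise.

**Lemma 1:** Under items 1, 4 and 5 of Assumption 2, there is a constant $N_1$ with the following property. Fix a model with $\sum_ex_e\le\Theta$, and suppose that:

- $\mu\le\Theta$ is a simple eigenvalue of $\hat L$, at distance at least $1/\Theta$ from the others, with real unit eigenvector $u$;
- a line $e$ has $|c_e^Tu|\ge1/\Theta$, and in the model it carries a flow of modulus at least $1/\Theta$ under a unit transfer between some two actuated buses;
- $0<|u_A|\le\delta_0^2$, where $0<\delta_0\le\Theta^{-N_1}$.

Then one of the errors $\delta=\pm\delta_0$ on line $e$ makes the fully-distributed loop unstable, with a probability over the device data that tends to one uniformly as $\Theta\to\infty$.

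*Proof.* We seek a mode $e^{st}$ with $s=\mathrm i\Omega+\sigma$ and $\Omega=\sqrt{K^\lambda K^\varphi}\,\mu$. Eliminating $\varphi$ from (3) gives $\lambda=Y(s)\hat p$, where

$$
Y(s)=K^\lambda s\,(s^2+K^\lambda K^\varphi\hat L^2)^{-1}=\frac{K^\lambda}{2\sigma}uu^T+Y_0(s).
$$

By the spectral gap, $Y_0$ is analytic and $O(\Theta)$ on a disc of radius of order $1/\Theta$ around $\mathrm i\Omega$.

Ground one actuated bus. A zero-sum injection $j$ on $A$ produces true angles $X_\delta j$ on $A$ and a true flow $F_\delta^Tj$ on $e$. The entries of $X_0$ are at most $\Theta$, and those of $F=F_0$ lie in $[-1,1]$. Since $\hat B_eR_e\le1$, the Sherman–Morrison formula gives $X_\delta=X_0+O(\delta\Theta)$ and $F_\delta=F+O(\delta)$.

Set $M_i=D_i=0$ on $\mathcal N_D$. It suffices to solve

$$
(I+sT)p=-w(\omega_A+\lambda_A),\qquad j=p-(sM+D)\omega_A,\qquad \mathbf 1^Tj=0,\tag{12}
$$

where $\omega_A=\omega_0\mathbf 1+sX_\delta j$, $\ \hat p=p+\delta c_eF_\delta^Tj$ and $\lambda=u+Y_0(s)\hat p$, together with

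$$
\sigma=\tfrac12K^\lambda u^T\hat p,\qquad \operatorname{Re}\sigma>0.\tag{13}
$$

System (12) is linear in the $2k+1$ unknowns $(p,j,\omega_0)$, with right side $(-wu_A,0,0)$. Its matrix is affine in the device data and has size $\Theta^{O(1)}$. It differs from its value at $\sigma=\delta=0$ by at most $\Theta^{O(1)}(|\sigma|+|\delta|)$.

*Step 1: nondegeneracy.* At $\sigma=\delta=0$, let $\mathcal D$ be the determinant and $j_0$ the solution for $j$. By Cramer's rule,

$$
\Pi=|\mathcal D|^2\operatorname{Re}(F^Tj_0)
$$

is a real polynomial of degree at most $4k+2$ in the device data.

To find one of its coefficients, set $T=M=0$ and replace $(w,D)$ by $(tw,tD)$. Put $U=\sum_i(w_i+D_i)$. As $t\to0$, (12) gives $\mathcal D=\pm tU+O(t^2)$ and $\omega_0=-\sum_iw_iu_i/U+O(t)$. Therefore

$$
\Pi=-t^3U\,\Xi+O(t^4),\qquad \Xi=\sum_{i,l\in A}w_iu_i(w_l+D_l)(F_i-F_l).
$$

In $\Xi$, the coefficient of $w_iw_l$ is $(u_i-u_l)(F_i-F_l)$. For a generator $l$, that of $w_iD_l$ is $u_i(F_i-F_l)$. Since $F$ is not constant, the vanishing of the first kind forces $u_A$ to be constant. The vanishing of the second kind then forces $u_A=0$. So $\Xi\not\equiv0$.

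By homogeneity and compactness, $\Pi$ has a coefficient of modulus at least a constant times $|u_A|(\max F-\min F)$, and $\max F-\min F\ge1/\Theta$.

We use the following consequence of [14]. If a real polynomial of degree at most $m$ has a coefficient of modulus at least one, the subset of a fixed box where its modulus is at most $t$ has volume $O(t^{1/m})$. Hence $|\Pi|\ge\Theta^{-2}|u_A|$ with probability tending to one.

Cramer's rule also gives $|\mathcal D|\le\Theta^{O(1)}$ and $|\mathcal DF^Tj_0|\le\Theta^{O(1)}|u_A|$. On the above event,

$$
|\mathcal D|\ge\Theta^{-O(1)},\qquad|\operatorname{Re}F^Tj_0|\ge\Theta^{-O(1)}|u_A|.\tag{14}
$$

*Step 2: the unstable root.* Take $|\delta|=\delta_0$ and $N_1$ large. By (14), system (12) has an inverse of size $\Theta^{O(1)}$ for $|\sigma|\le\delta_0$. Since $|u_A|\le\delta_0^2$, on that disc

$$
u^T\hat p=\delta\,(c_e^Tu)\,F^Tj_0+O\big(\Theta^{O(1)}\delta_0^2|u_A|\big).\tag{15}
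$$

Thus $\frac12K^\lambda u^T\hat p$ is analytic in $\sigma$ and has modulus less than $\delta_0$. Rouché's theorem gives a root of the equation in (13).

By (14), the real part of the first term in (15) dominates the remainder. Its sign changes with that of $\delta$, so one choice gives $\operatorname{Re}\sigma>0$. The same estimates give $F_\delta^Tj\ne0$, so the mode appears in the flow on $e$. ∎

*Proof of Theorem 2.* 1) The effective reactance between two actuated buses is at most a sum of $\ell$ reactances. Each $\hat L_{ii}$ is a sum of at most $\Delta$ susceptances. So Assumption 1 holds with $a=\ell^2$ with probability tending to one, and Theorem 1 applies.

2\) We construct the data of Lemma 1. Fix a shortest path $v_0,\dots,v_\ell$ between two actuated buses. The density bound gives

$$
\mathbb E|x_e-t|^{-1/2}\le3\sqrt\rho\qquad(t\in\mathbb R).\tag{16}
$$

*Step 1: every path line carries enough flow.* Weight each spanning tree by the product of its model susceptances. By Kirchhoff's theorem [15, Ch. 4], the flow on $e$ under a unit transfer from $v_0$ to $v_\ell$ is the expected signed indicator that the tree path between them uses $e$.

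Multiply the numerator and denominator of this expectation by the product of the path reactances $x=(x_1,\dots,x_\ell)$. The flow becomes $g_e(x)/g(x)$, with both functions affine in each $x_i$. At $x=0$ only trees containing the whole path survive. So $g_e(0)=g(0)>0$ for each path line $e$, oriented along the path.

Since $|t|/|x_i-t|\le1+x_i/|x_i-t|$, (16) and the Cauchy–Schwarz inequality give a constant $\kappa$ with

$$
\mathbb E|\beta_0+\beta_1x_i|^{-1/4}\le\kappa|\beta_0|^{-1/4}\qquad(\beta_0,\beta_1\in\mathbb R).
$$

Integrating one variable at a time yields $\mathbb E|g_e(x)/g_e(0)|^{-1/4}\le\kappa^\ell$.

The ratio $g(0)/g(x)$ is the probability that the tree contains the path. By Wilson's algorithm [15, Ch. 4], it is at least the probability that the network random walk follows the path. That probability is $\prod_{i=1}^\ell(x_i\hat L_{v_{i-1}v_{i-1}})^{-1}$. Both $x_e$ and $\log(1+\hat B_e)$ have finite means, so the law of large numbers bounds it below by $e^{-O(\ell)}$ with probability tending to one.

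Markov's inequality and a union bound now give a constant $\kappa_1$ with the following property. With $\Theta=e^{\kappa_1\ell}$, and with probability tending to one, every path line carries a flow of modulus at least $1/\Theta$. Enlarge $\kappa_1$ so that $\Theta\ge n^3$. Then also $\sum_ex_e\le\Theta$ with probability tending to one. We may assume $\nu\ge N_1\kappa_1$, and we set $\delta_0=e^{-\nu\ell}$.

*Step 2: some remote line is stiff.* Let $h=\lfloor\ell/(8k)\rfloor$. Call a path line *remote* if both ends are at least $h$ hops from $A$. Because the path is shortest, each actuated bus excludes at most $2h+1$ of its lines. So at least $\ell/2$ lines are remote for large $n$.

By item 3, we can fix an arbitrarily large $b_0\ge1$ such that

$$
\Pr(b_0\le\hat B_e\le2b_0)>0,\qquad \zeta:=6\Delta\sqrt{\rho/b_0}\le e^{-16k(\nu+1)}.
$$

Call $e$ *stiff* if $b_0\le\hat B_e\le2b_0$ and the susceptances of its adjacent lines sum to at most $b_0/2$. For large $b_0$ this has probability bounded away from zero. These events are independent for path lines whose indices agree modulo 3. Hence a remote stiff line exists with probability tending to one.

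For a stiff line, $|\hat Lc_e-2\hat B_ec_e|^2\le b_0^2/2$. The spectral measure of $c_e$ under $\hat L$ has mass 2. By Chebyshev's inequality, it gives mass at least $3/2$ to $I=[b_0,5b_0]$.

*Step 3: the resolvent decays.* Fix a remote line $e$ and $\mu\in I$. Let $L_0$ and $C_0$ be the model Laplacian and incidence matrix with $e$ deleted. The Woodbury identity gives

$$
\psi(\mu):=(\mu-L_0)^{-1}c_e=\mu^{-1}\big(c_e-C_0\mathcal H^{-1}C_0^Tc_e\big),\qquad \mathcal H=C_0^TC_0-\mu\operatorname{diag}(x_f)_{f\ne e}.
$$

The off-diagonal entries of $\mathcal H$ are $\pm1$ for adjacent lines and zero otherwise. It is thus an Anderson operator on the line graph with disorder strength $\mu$, and we apply the method of [7].

Let $\mathcal R^{\mathcal F}$ be the inverse of the restriction of $\mathcal H$ to a line set $\mathcal F$. It exists almost surely. For $f\ne f'$,

$$
\mathcal R^{\mathcal F}_{ff'}=-\mathcal R^{\mathcal F}_{ff}\sum_{f''\sim f}\mathcal H_{ff''}\,\mathcal R^{\mathcal F\setminus f}_{f''f'} .
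$$

The sum has at most $2\Delta$ terms and does not involve $x_f$. Also $\mathcal R^{\mathcal F}_{ff}=(\beta-\mu x_f)^{-1}$ with $\beta$ independent of $x_f$. By (16), the $x_f$-average of $|\mathcal R^{\mathcal F}_{ff}|^{1/2}$ is at most $\zeta/(2\Delta)$. Induction on $|\mathcal F|$ gives

$$
\mathbb E|\mathcal R^{\mathcal F}_{ff'}|^{1/2}\le\zeta^{1+\operatorname{dist}(f,f')}.
$$

Lines touching $A$ and lines adjacent to $e$ are at line-graph distance at least $h-1$. Therefore

$$
\mathbb E|\psi_A(\mu)|^{1/2}\le2k\Delta^2\zeta^h=O\big(e^{-(\nu+1)\ell}\big).\tag{17}
$$

The rational function $\psi_A$ is not identically zero. Indeed, if $e=v_iv_{i+1}$, its Laurent coefficient $(L_0^ic_e)_{v_0}$ is a nonempty sum of terms of one sign, one for each shortest path from $v_0$ to $v_i$.

*Step 4: from the resolvent to an eigenvector.* Let $\mathcal B_e$ be the set of $\mu\in I$ for which

$$
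\operatorname{dist}(\mu,\operatorname{spec}L_0)<1/\Theta,\quad\text{or}\quad\psi_A(\mu)=0,\quad\text{or}\quad|\psi_A(\mu)|>\delta_0^2/(3b_0).
$$

This set does not depend on $\hat B_e$. By (17) and Markov's inequality, its expected length is at most $2n/\Theta+O(e^{-\ell})$.

The spectral averaging identity [8] states that

$$
\int_{\mathbb R}c_e^T\mathbf 1_{\mathcal B}(L_0+bc_ec_e^T)c_e\,db=\operatorname{Leb}(\mathcal B)
$$

for every Borel set $\mathcal B$. The density of $\hat B_e$ is at most $\rho$ on $[1,\infty)$. So the probability that $e$ is stiff and $\mathcal B_e$ has spectral mass above $1/2$ is $O(n^{-2}+e^{-\ell})$. The sum of these probabilities over the remote lines tends to zero.

With probability tending to one, some remote stiff line $e$ therefore has spectral mass at least 1 in $I\setminus\mathcal B_e$. Let $\mu$ be an eigenvalue of $\hat L$ in that set. The spectra of $\hat L$ and $L_0$ interlace, so $\mu$ is simple and at least $1/\Theta$ from the other eigenvalues. There are at most $n$ such eigenvalues, so we can choose one whose unit eigenvector has $(c_e^Tu)^2\ge1/n$.

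The eigenvalue equation gives $u=\hat B_e(c_e^Tu)\psi(\mu)$, and hence $0<|u_A|\le\delta_0^2$. Finally, $\mu\le5b_0\le\Theta$ for large $n$. Lemma 1 completes the proof. ∎

Theorem 2 bounds the stability margin, and the growth it produces is slow: $\operatorname{Re}\sigma\le\delta_0$. The same linear instability occurs at any equilibrium where line limits are present but slack.

### C. A Damped Fully-Distributed Law

Neighbor-only communication does not by itself cause the fragility. Each bus already computes $q_i$, so the first equation of (3) can be replaced by

$$
\dot\lambda_i=K_i^\lambda(r_i-\tau q_i),\qquad\tau>0.\tag{18}
$$

This consensus damping is standard in distributed optimization [16].

**Theorem 3:** There is an absolute constant $N_2$ with the following property. Suppose $\mathcal E_c=\varnothing$, Assumption 1 holds, and the linewise error satisfies $\eta\le a^{-N_2}\min(1,\sqrt\tau)$. Then under (18), from every initial state, $\omega\to0$ and $p$ tends to the least-cost dispatch.

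*Proof.* The least-cost dispatch, with constant $\lambda$ and $\varphi=\theta$, is an equilibrium. Extend the sum over $\mathcal N_D$ in $V$ to all buses. In deviations,

$$
\dot V=-p^T\alpha p-\omega_G^TD\omega_G-\tau\lambda^T\hat L\lambda+\lambda^T(\hat L-L)\theta .
$$

Since $|\hat B_e-B_e|\le2\eta(\hat B_eB_e)^{1/2}$, the last two terms sum to at most $(\eta^2/\tau)\theta^TL\theta$. The first estimate in (9) used only the plant. Hence $Q\lesssim(\eta^2/\tau)(Q+Q_0)+Q_0$, and $Q$ is bounded for large $N_2$. The system is linear and its state is bounded, so $p$, $\omega_G$ and $\dot p$ tend to zero by Barbalat's lemma. The other frequencies are linear in $\omega_G$ and $\dot p$. ∎

## V. Case Study

### A. System Description

The gap already appears in a small system that can be solved by hand. Eight buses form a path, with a generator at bus 1 and an HVDC link at bus 8. Both have cost coefficient $\alpha$, and there are no line limits. The model susceptances are 1, except that $\hat B_{45}=4$. The only error is $\hat B_{45}=(1+\delta)B_{45}$. The gains are uniform, with $K^\varphi$ fixed and $K^\lambda$ small.

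### B. Comparison of the Two Laws

On vectors that are antisymmetric about the middle line, $\hat L$ acts as a tridiagonal matrix with diagonal $(1,2,2,9)$ and off-diagonal entries $-1$. Its top eigenvalue satisfies $\mu>9$, and the corresponding unit eigenvector of $\hat L$ obeys

$$
u_2=(1-\mu)u_1,\qquad u_3=(2-\mu)u_2-u_1,\qquad u_4=(2-\mu)u_3-u_2 .
$$

Hence $u_4/u_1<-377$.

Let $Z(s)$ be the plant's transfer matrix from $\lambda$ to $\hat p$, which is analytic at zero. The modes of the fully-distributed loop solve

$$
\big(s^2+K^\lambda K^\varphi\hat L^2-K^\lambda sZ(s)\big)\lambda=0 .
$$

Rescale $s$ by $\sqrt{K^\lambda}$ and perturb the simple root belonging to $u$. This gives $\operatorname{Re}s=\frac12K^\lambda u^TZ(0)u+o(K^\lambda)$.

The steady response to $\lambda=u$ has $\omega_0=0$ and a through flow $-u_1/\alpha$. Therefore

$$
\operatorname{Re}s=-\frac{K^\lambda u_1^2}{\alpha}\Big(1+\delta\frac{u_4}{u_1}\Big)+o(K^\lambda).
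$$

Overestimating one susceptance by 0.27% thus destabilizes the fully-distributed law for all sufficiently small $K^\lambda$. For comparison, linearizing a sinusoidal flow at an angle of $5^\circ$ gives $\delta=1/\cos5^\circ-1\approx0.38\%$.

Under the semi-distributed law, $\Lambda=\mathbf 1$ and so $\xi=0$. The proof of Theorem 1 then gives global convergence for arbitrary positive stored susceptances.

## VI. Conclusion

The two EFC laws of [1] share their optimum but differ sharply in their tolerance of susceptance errors. The control center eliminates the passive buses, and under Assumption 1 this gives a margin determined by terminal data. The fully-distributed law runs lossless oscillators on those buses. Under Assumption 2, some of their modes localize away from the actuators, and a superexponentially small error in one line outweighs their damping. Consensus damping repairs this when there are no line limits.

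The constants in Theorems 1 and 3 have not been optimized for design use. Nonuniform gains in Theorem 2 and binding line limits in Theorem 3 are not treated.

## References

[1] Y. Liu, C. Shen, and Z. Wang, "Distributed emergency frequency control considering transient stability constraints in multi-infeed hybrid AC-DC system," arXiv:2210.07497, 2022.

[2] E. Mallada, C. Zhao, and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, vol. 62, no. 12, 2017.

[3] Z. Wang, F. Liu, S. H. Low, C. Zhao, and S. Mei, "Distributed frequency control with operational constraints, part II: Network power balance," *IEEE Trans. Smart Grid*, vol. 10, no. 1, 2019.

[4] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics, part I," arXiv:1707.07349, 2017.

[5] M. Colombino, J. W. Simpson-Porco, and A. Bernstein, "Towards robustness guarantees for feedback-based optimization," arXiv:1905.07363, 2019.

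[6] B. K. Poolla, Y. Lin, A. Bernstein, E. Mallada, and D. Groß, "Frequency shaping control for weakly-coupled grid-forming IBRs," arXiv:2209.12972, 2022.

[7] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Commun. Math. Phys.*, vol. 157, 1993.

[8] B. Simon and T. Wolff, "Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians," *Commun. Pure Appl. Math.*, vol. 39, 1986.

[9] S. Kettemann, "Delocalization of disturbances and the stability of ac electricity grids," *Phys. Rev. E*, vol. 94, 062311, 2016.

[10] M. J. Balas, "Feedback control of flexible systems," *IEEE Trans. Autom. Control*, vol. 23, no. 4, 1978.

[11] A. Nagurney and D. Zhang, *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer, 1996.

[12] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, no. 1, 2013.

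[13] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[14] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[16] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, no. 3, 2014.
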